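\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\R}{\mathbb{R}}

\title{Spatial Regression With Multiplicative Errors, and the Cost of Unknown Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A surface measured with multiplicative errors calls for weighted least squares, but the weights depend on the unknown surface. Classical theory says that estimating them costs nothing asymptotically. We show that, when only the mean and covariance of the error field are specified, it costs a full factor of the dimension. With $n$ sites, $p$ parameters and error covariance eigenvalues at most $\lambda$, known weights give relative risk at most $\lambda p/n$. Without them, the minimax relative risk for the worst design is $\min\{1,\lambda,\lambda p^2/n\}$, up to logarithmic factors. The upper bound holds for every design and every surface, and comes from a sequence of randomized weighted fits. The lower bound holds for additive surfaces on a pixel grid, under any known covariance with a nugget. Its errors may be negative. For strictly positive errors we prove that the exponent of $p$ lies between $1.04$ and $2$, so the known-weights rate is unattainable there too. In contrast, $\lambda p/n$ is attained for every design under Gaussian or sub-Gaussian error fields.
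\end{abstract}

\section{Introduction}\label{sec:intro}

Range measurements in geodesy, such as those made by light detection and ranging (LiDAR), have errors that grow with the range. A standard description \citep{xu2000,shi2014,you2023} is
\begin{equation}\label{eq:model}
 z(s_i)=x(s_i)^T\theta_0\,\varsigma(s_i),\qquad \E\,\varsigma(s_i)=1,\qquad i=1,\dots,n,
\end{equation}
where $x(s)\in\R^p$ collects known functions of the location $s$. The error field $\varsigma$ is spatially correlated. As is usual in geostatistics, one is prepared to model its covariance but not its whole distribution.

Write $\mu_i=x(s_i)^T\theta_0$, and let $\lambda$ bound the largest eigenvalue of the error covariance matrix. Suppose that least squares could be run with the weights $\mu_i^{-2}$. The relative errors $\hat\mu_i/\mu_i-1$ would then be the orthogonal projection of the centered errors onto a space of dimension at most $p$. Hence
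\begin{equation}\label{eq:oracle}
 \E\,\frac1n\sum_{i=1}^n(\hat\mu_i/\mu_i-1)^2\le\frac{\lambda p}{n}
\end{equation}
for every design, every surface and every error distribution. We call this the oracle rate. Ordinary least squares has the corresponding guarantee under additive errors. The basic question about model \eqref{eq:model} is whether an estimator that does not know the weights can have it.

For fixed $p$ and regular designs, the classical answer is yes. Estimated weights are asymptotically as good as true ones \citep{carroll1982}, and quasi-likelihood requires only the first two moments to be specified \citep{wedderburn1974,mccullagh1983}. In geodesy, \citet{xu2000} and \citet{shi2014} developed bias-corrected weighted least squares. \citet{you2023} took up spatial dependence. They applied centered least squares to $\log z$ and, for fixed $p$ and under a nondegeneracy condition, obtained a local minimizer with error of order $(\lambda_\varepsilon/n)^{1/2}$. Their only condition on the dependence for this result concerns $\lambda_\varepsilon$, the largest covariance eigenvalue of the log errors. In model \eqref{eq:model} their criterion is unchanged when $\theta$ is rescaled, so it determines only the shape of the surface. Their work led us to ask what such an eigenvalue condition can deliver when it is placed on $\varsigma$ itself, whose known mean fixes the scale.

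Less is known when $p$ grows. Conditions such as $p^2/n\to0$ appear as sufficient conditions in the theory of estimating equations \citep{wang2011}. The finite-sample results that we know of assume independence, and need $n$ to exceed $p$ only by logarithmic factors. \citet{baby2023} obtained near-optimal rates for heteroscedastic regression with Gaussian covariates and Gaussian noise, including multiplicative noise. \citet{baraud2024} obtained Hellinger risk of order $p\log(n)/n$ for arbitrary designs in a specified exponential family.

We show that under second-order assumptions the answer is no, and we determine the price. Up to logarithms, uniformly consistent estimation is possible exactly when $n$ is large compared with $\lambda p^2$, provided the errors do not vanish (Theorems \ref{thm:upper} and \ref{thm:lower}). The reason is that low parts of a surface become visible only after the high parts have been located and downweighted. The weights must therefore be chosen from the data, whereas a covariance bound controls only linear statistics chosen in advance. A polynomial loss persists for strictly positive errors (Theorem \ref{thm:positive}). The threshold returns to $\lambda p$ when the errors are Gaussian or independent (Theorem \ref{thm:oracle}).

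Several ingredients come from elsewhere. Rescaling the data and repeatedly removing points of large margin is a technique from halfspace learning \citep{blum1998,diakonikolas2021}, and our rescaling is that of \citet{cohen2015}. Adding noise so that data can be reused is the idea of adaptive data analysis \citep{dwork2015}. Products of row and column variables are a familiar source of uncorrelated but dependent errors \citep{menzel2021}, and the polynomial design behind Theorem \ref{thm:positive} follows \citet{joffe1974}. The estimator in Theorem \ref{thm:oracle} is modeled on the $\rho$-estimators of \citet{baraud2017}.

Section \ref{sec:methods} defines the estimators and states the assumptions and theorems. Section \ref{sec:examples} applies them to two spatial designs, and Section \ref{sec:summary} discusses what remains open. All proofs are in the Appendix.

\section{Materials and methods}\label{sec:methods}

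\subsection{Multiplicative regression with spatially correlated errors}\label{sec:estimators}

Write $z_i,x_i,\varsigma_i$ for the values at $s_i$, and let $X$ be the $n\times p$ matrix with rows $x_i^T$. The parameter space is $\Theta=\{\theta:x_i^T\theta>0\text{ for all }i\}$, which we assume is not empty. The target is the surface $\mu=X\theta_0$.

Our main estimator fits the surface a few sites at a time, and we call it the \emph{peeling estimator}. Put $L=1+\log n$ and start from $S=\{1,\dots,n\}$. While $S$ is not empty, set $m=|S|$ and perform the following round.
\begin{enumerate}[label=(\arabic*)]
\item By a fixed rule that depends only on $X$ and $S$, choose weights $\omega_i\ge0$, $i\in S$, not all zero, so that the matrix with rows $\omega_ix_i^T$ has all leverages at most $2p/m$. This is possible by Lemma \ref{lem:weights}. Let $a_i^T$ be the rows of a matrix whose columns form an orthonormal basis of its column space. Thus $\sum_{i\in S}a_ia_i^T=I$ and $\|a_i\|^2\le2p/m$. Compute
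\[
 \hat v=\sum_{i\in S}a_i\omega_iz_i,\qquad \hat u=\hat v/\|\hat v\|\quad(\hat u=0\text{ if }\hat v=0).
\]
\item For the powers of two $k=1,2,4,\dots$ not exceeding $m$, put
\[
 t_k=(8kL)^{-1/2},\qquad \sigma_k^2=\frac{mt_k^2}{96pL}.
\]
Draw a fresh vector $y\sim N(\hat u,\sigma_k^2I)$ and set $D=\{i\in S:|a_i^Ty|\ge3t_k/2\}$. Stop at the first $k$ for which $|D|\ge k$.
\item For $i\in D$, set $\hat\mu_i=a_i^T\hat v/\omega_i$, and remove $D$ from $S$. If no $k$ succeeded, take instead $D=S$ and $\hat\mu_i=0$ on $D$.
\end{enumerate}
A site selected in step (2) has $a_i\ne0$, and hence $\omega_i>0$. Its estimate is an ordinary weighted least squares fitted value. The added noise affects only the decision about which fitted values to keep. The procedure does not use $\lambda$.

We use a second estimator when more is known about the errors. With $\nu=X\theta$ and $\nu'=X\theta'$, define
\[
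 T(\theta,\theta')=\sum_{i=1}^n\frac{(z_i-\nu_i)(\nu_i'-\nu_i)}{(\nu_i+\nu_i')^2},\qquad
 H(\theta,\theta')=\sum_{i=1}^n\Big(\frac{\nu_i'-\nu_i}{\nu_i+\nu_i'}\Big)^2 .
\]
Let $\|\theta\|_0$ count the nonzero entries of $\theta$. For a tuning parameter $\tau\ge0$, put
\begin{equation}\label{eq:Q}
 Q_n(\theta)=\sup_{\theta'\in\Theta}\Big\{T(\theta,\theta')-\tfrac14H(\theta,\theta')-\tau\|\theta'\|_0\Big\}+\tau\|\theta\|_0 .
\end{equation}
The \emph{comparison estimator} is any measurable $\hat\theta\in\Theta$ with $Q_n(\hat\theta)\le\inf_\Theta Q_n+\lambda$.

\subsection{Minimax framework and sampling designs}

The sites are fixed and arbitrary, and all bounds are finite-sample. They therefore apply under increasing, mixed and fixed domain asymptotics, and conditionally on the sites under a stochastic design. The loss is the truncated relative squared error
\[
 \ell(\hat\mu,\mu)=\frac1n\sum_{i=1}^n\min\{(\hat\mu_i/\mu_i-1)^2,\,1\}.
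\]
Because of the truncation, a lower bound cannot be produced by a few enormous errors. In every infimum below, $\hat\mu$ ranges over all $\R^n$-valued estimators. They may be randomized, and they may use $X$ and whatever is assumed about the errors.

\subsection{Notation and assumptions}

Let $\xi=(\varsigma_i-1)_{i\le n}$. We write $\|\cdot\|$ for the Euclidean norm, and $A\preceq B$ when $B-A$ is positive semidefinite. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\begin{assumption}\label{as:second}(Second-order errors)
$\E\xi=0$ and $\Var(\xi)\preceq\lambda I$.
\end{assumption}

\begin{assumption}\label{as:positive}(Positive errors)
Almost surely, $\varsigma_i>0$ for all $i$.
\end{assumption}

\begin{assumption}\label{as:subg}(Sub-Gaussian errors)
$\E\exp(t^T\xi)\le\exp(\lambda\|t\|^2/2)$ for all $t\in\R^n$.
\end{assumption}

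Assumption \ref{as:second} is all that the oracle bound \eqref{eq:oracle} requires. Assumption \ref{as:positive} is needed in order to take logarithms, as \citet{you2023} do, but it is not part of a second-order specification. Assumption \ref{as:subg} implies Assumption \ref{as:second}, and for Gaussian $\xi$ the two are equivalent. No theorem assumes stationarity or mixing, and the upper bounds place no condition on $X$.

Define the minimax risk for the worst $n\times p$ design by
\[
 \mathcal R(n,p,\lambda)=\sup_X\ \inf_{\hat\mu}\ \sup\ \E\,\ell(\hat\mu,X\theta_0),
\]
where the inner supremum is over $\theta_0\in\Theta$ and all error distributions satisfying Assumption \ref{as:second}. Define $\mathcal R_+(n,p,\lambda)$ in the same way under Assumptions \ref{as:second} and \ref{as:positive}.

\subsection{Risk bounds}

\begin{theorem}\label{thm:upper}(Upper bound)
Under Assumption \ref{as:second}, for every $X$ and every $\theta_0\in\Theta$, the peeling estimator satisfies
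\[
 \E\,\ell(\hat\mu,\mu)\le C\,\frac{\lambda p^2(1+\log n)^3}{n}+\frac1{n^3}.
\]
\end{theorem}

The second factor of $p$ cannot be removed. This is so for a simple design, even if the covariance matrix is known exactly.

\begin{theorem}\label{thm:lower}(Lower bound)
Let $m\ge2$. Suppose that each site belongs to a cell $(u,v)$ of an $m\times m$ array, with at most $h$ sites in any cell. Suppose that the column space of $X$ contains every additive surface $a_u+b_v$. Then, for every $n\times n$ matrix $\Sigma\succeq\lambda I$,
\[
 \inf_{\hat\mu}\ \sup\ \E\,\ell(\hat\mu,\mu)\ \ge\ c\,\min\Big\{1,\ \frac{\lambda}{h(\log m)^2}\Big\}.
\]
The supremum is over additive surfaces with $2\le\mu_i\le4m$ and error distributions with $\E\xi=0$ and $\Var(\xi)=\Sigma$.
\end{theorem}

Together, the two theorems give our main conclusion.

\begin{corollary}\label{cor:rate}(Minimax rate)
Let $4\le p\le n$ and $\lambda\ge1/n$, and put $\Psi=\min\{1,\lambda,\lambda p^2/n\}$. Then
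\[
 c\,\Psi\,(\log p)^{-2}\ \le\ \mathcal R(n,p,\lambda)\ \le\ C\,\Psi\,(\log n)^3 .
\]
\end{corollary}

\begin{remark}
The proof of Theorem \ref{thm:lower} constructs an event on which two surfaces produce identical data. On average, the two differ by a factor of at least $3/2$ at a fixed proportion of the sites. The probability of the event is of order $\min\{1,\lambda/(h\log^2m)\}$, so it is rare when $n$ is much larger than $\lambda p^2$. This is why the bound is compatible with the classical limit theorems for fixed $p$.
\end{remark}

The errors in that construction can be negative. A different construction shows that positivity does not restore the oracle rate.

\begin{theorem}\label{thm:positive}(Positive errors)
There is an absolute constant $p_0$ such that, for $p\ge p_0$, $n\ge p^3$ and $0<\lambda\le n/p^2$,
\[
 \mathcal R_+(n,p,\lambda)\ \ge\ c\,\frac{\lambda p^{1.04}}{n}.
\]
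\end{theorem}

The last theorem shows that the loss is caused by dependence that the covariance does not reveal.

\begin{theorem}\label{thm:oracle}(Sub-Gaussian or independent errors)
For every $X$ and every $\theta_0\in\Theta$, the comparison estimator has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption \ref{as:subg} and with $\tau=0$, $\ \E\,\ell(X\hat\theta,\mu)\le C\lambda p/n$.
\item There is an absolute constant $C_1$ such that, under Assumption \ref{as:subg} and with $\tau\ge C_1\lambda\log(ep)$, $\ \E\,\ell(X\hat\theta,\mu)\le C\tau\|\theta_0\|_0/n$.
\item Under Assumption \ref{as:second}, with independent errors and $\tau=0$, $\ \E\,\ell(X\hat\theta,\mu)\le C(\lambda p/n)^{1/2}$.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

\subsection{A pixel grid}

Let the sites form the lattice $\{1,\dots,m\}^2$, and let the surface be a function of the first coordinate plus a function of the second. Then $n=m^2$ and $p=2m$. Take an exponential covariance with a nugget, one of the families in the simulations of \citet{you2023}:
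\[
 \Sigma_{ij}=\sigma_0^2\,1\{i=j\}+\sigma_1^2\exp(-\|s_i-s_j\|/\rho),\qquad \sigma_0>0 .
\]
The eigenvalues of $\Sigma$ lie between $\sigma_0^2$ and a bound that does not depend on $m$. With known weights the risk is $O(1/m)$. With unknown weights and Gaussian errors it is still $O(1/m)$, by Theorem \ref{thm:oracle}(i). If we know only that the errors have mean one and this covariance, Theorem \ref{thm:lower} shows that every estimator has worst-case risk at least of order $1/(\log m)^2$. The Gaussian field is therefore far from least favorable.

On the same grid, take $\Sigma=(\log m)^2I$, so that $\lambda p/n\to0$. If the errors are independent, Theorem \ref{thm:oracle}(iii) gives a uniformly consistent estimator. If they are only uncorrelated, Theorem \ref{thm:lower} shows that none exists.

\subsection{A stochastic sampling design}

Let the sites be drawn independently from a bounded density on the unit square and then multiplied by any scaling factor. Divide the square into $m\times m$ equal cells, where $m^2\log n\le n$, and take the $p=2m$ row and column indicators as covariates. By Chernoff's inequality, $h=O(n/m^2)$ with probability tending to one. Conditionally on such sites, any fixed covariance with a positive nugget gives minimax risk at least of order $p^2/(n\log^2p)$.

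For comparison, suppose that $\varsigma_i=g_i(G(s_i))$, where $G$ is a Gaussian field, and that each $\varsigma_i$ has mean one and lies in an interval of length $b$. Let $\Lambda$ be the largest eigenvalue of the correlation matrix of $G$ at the sites. Theorem 1(i) of \citet{chen2015} states that $\E\prod_if_i(G(s_i))\le\prod_i\{\E f_i(G(s_i))^\Lambda\}^{1/\Lambda}$ for nonnegative $f_i$. With Hoeffding's lemma, this gives Assumption \ref{as:subg} with $\lambda=\Lambda b^2/4$. Theorem \ref{thm:oracle}(i) then gives risk at most $C\Lambda b^2p/n$.

\section{Summary and discussion}\label{sec:summary}

Under second-order assumptions, multiplicative errors raise the number of observations needed to recover a surface from $\lambda p$ to $\lambda p^2$, up to logarithms. No form of reweighting, bias correction or transformation avoids this, and knowing the covariance does not help.

These are worst-case statements. Ordinary least squares has relative risk at most $\kappa^2\lambda p/n$, where $\kappa=\max_i\mu_i/\min_i\mu_i$. The effect therefore needs a rich surface model and a wide range of depths. In Theorem \ref{thm:lower}, $\kappa$ is at most $2m$. The range used in Theorem \ref{thm:positive} is much larger.

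We have not determined the exact rate for positive errors. Theorems \ref{thm:upper} and \ref{thm:positive} place the exponent of $p$ between $1.04$ and $2$, and we have not optimized the lower value. The logarithmic factors in Corollary \ref{cor:rate} are also open, as is the rate when the eigenvalue condition is placed on $\log\varsigma$. Finally, the comparison estimator serves to establish a rate, and we make no claim about its computational cost.

\begin{thebibliography}{99}

\bibitem[Baby et~al.(2023)]{baby2023}
Baby, D., A. Das, D. Nagaraj, and P. Netrapalli (2023). Near optimal heteroscedastic regression with symbiotic learning. \emph{Conference on Learning Theory}. arXiv:2306.14288.

\bibitem[Baraud et~al.(2017)]{baraud2017}
Baraud, Y., L. Birg\'e, and M. Sart (2017). A new method for estimation and model selection: $\rho$-estimation. \emph{Inventiones Mathematicae} 207, 425--517.

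\bibitem[Baraud and Chen(2024)]{baraud2024}
Baraud, Y. and J. Chen (2024). Robust estimation of a regression function in exponential families. \emph{Journal of Statistical Planning and Inference} 233.

\bibitem[Blum et~al.(1998)]{blum1998}
Blum, A., A. Frieze, R. Kannan, and S. Vempala (1998). A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica} 22, 35--52.

\bibitem[Carroll and Ruppert(1982)]{carroll1982}
Carroll, R. J. and D. Ruppert (1982). Robust estimation in heteroscedastic linear models. \emph{Annals of Statistics} 10, 429--441.

\bibitem[Chen et~al.(2015)]{chen2015}
Chen, W.-K., N. Dafnis, and G. Paouris (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics} 280, 643--689.

\bibitem[Clarkson et~al.(2019)]{clarkson2019}
Clarkson, K. L., R. Wang, and D. P. Woodruff (2019). Dimensionality reduction for Tukey regression. \emph{International Conference on Machine Learning}.

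\bibitem[Cohen et~al.(2015)]{cohen2015}
Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford (2015). Uniform sampling for matrix approximation. \emph{Innovations in Theoretical Computer Science}. arXiv:1408.5099.

\bibitem[Diakonikolas et~al.(2021)]{diakonikolas2021}
Diakonikolas, I., D. M. Kane, and C. Tzamos (2021). Forster decomposition and learning halfspaces with noise. \emph{Advances in Neural Information Processing Systems} 34.

\bibitem[Dwork et~al.(2015)]{dwork2015}
Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth (2015). Preserving statistical validity in adaptive data analysis. \emph{ACM Symposium on Theory of Computing}.

\bibitem[Joffe(1974)]{joffe1974}
Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. \emph{Annals of Probability} 2, 161--162.

\bibitem[McCullagh(1983)]{mccullagh1983}
McCullagh, P. (1983). Quasi-likelihood functions. \emph{Annals of Statistics} 11, 59--67.

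\bibitem[Menzel(2021)]{menzel2021}
Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. \emph{Econometrica} 89, 2143--2188.

\bibitem[Shi et~al.(2014)]{shi2014}
Shi, Y., P. Xu, J. Peng, C. Shi, and J. Liu (2014). Adjustment of measurements with multiplicative errors: error analysis, estimates of the variance of unit weight, and effect on volume estimation from LiDAR-type digital elevation models. \emph{Sensors} 14, 1249--1266.

\bibitem[van~der Vaart and Wellner(1996)]{vdvw1996}
van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Vershynin(2018)]{vershynin2018}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wang(2011)]{wang2011}
Wang, L. (2011). GEE analysis of clustered binary data with diverging number of covariates. \emph{Annals of Statistics} 39, 389--417.

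\bibitem[Wedderburn(1974)]{wedderburn1974}
Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss--Newton method. \emph{Biometrika} 61, 439--447.

\bibitem[Xu and Shimada(2000)]{xu2000}
Xu, P. and S. Shimada (2000). Least squares parameter estimation in multiplicative noise models. \emph{Communications in Statistics -- Simulation and Computation} 29, 83--96.

\bibitem[You et~al.(2023)]{you2023}
You, H., W.-Y. Wu, C. Y. Lim, K. Yoon, and J. Choi (2023). Spatial regression with multiplicative errors, and its application with LiDAR measurements. arXiv:2309.00760.

\end{thebibliography}

\appendix
\section{Proofs}

The first two lemmas are known results.

\begin{lemma}[Lemma 1 of \citealp{cohen2015}]\label{lem:weights}
For every $m\times p$ matrix $A$ and every $\alpha>0$, there is a diagonal matrix $W$ with entries in $[0,1]$, at most $p/\alpha$ of whose diagonal entries differ from one, such that every leverage of $WA$ is at most $\alpha$.
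\end{lemma}

With $\alpha=2p/m$, at least half of the weights equal one. This justifies step (1) of the peeling estimator.

\begin{lemma}\label{lem:standard}
Let $d\ge1$.
\begin{enumerate}[label=(\alph*)]
\item \citep[Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]{vdvw1996} Let $V$ be a linear space of functions on a finite set, with $\dim V\le d$. Let $\phi:\R\to[-1,1]$ be nondecreasing. For every probability measure $Q$ and every $0<\epsilon<1$, the class $\{\phi\circ w:w\in V\}$ is covered by $(C/\epsilon)^{Cd}$ balls of radius $\epsilon$ in $L^2(Q)$.
\item \citep[Dudley's bound; see][Theorem 8.1.6]{vershynin2018} Let $\xi$ satisfy Assumption \ref{as:subg}. Let $F\subset\R^n$ contain $0$ and lie in the ball of radius $r$ about $0$. Suppose that $F$ is covered by $(A/\epsilon)^{Ad}$ balls of radius $\epsilon r$ for every $0<\epsilon<1$. Then, with $C_A$ depending only on $A$,
\[
 P\Big(\sup_{f\in F}|\xi^Tf|>C_A\,r\sqrt{\lambda(d+t)}\Big)\le e^{-t},\qquad t\ge0 .
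\]
\end{enumerate}
\end{lemma}

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:upper}}

\medskip
Let $Y$ be the sequence of all vectors $y$ drawn by the procedure. It determines $S$, $\omega_i$, $a_i$ and $D$ in every round, so the loss is a function of $(Y,\xi)$. Let $P_\xi$ be the law of $Y$ given $\xi$. In particular, $P_0$ is its law for noiseless data. Write $\E_0$ for expectation when $\xi$ has its true law but $Y$ is drawn from $P_0$ independently of $\xi$. We first bound the loss under $\E_0$ and then transfer the bound.

\medskip
\emph{Step 1: a fixed set $S$.} Put $v=\sum_{i\in S}a_i\omega_i\mu_i$. The vector $(\omega_i\mu_i)_{i\in S}$ is nonzero and lies in the weighted column space. Hence $v\ne0$ and $a_i^Tv=\omega_i\mu_i$. Let $u=v/\|v\|$ and
\[
 e_S=\frac{\hat v-v}{\|v\|}=\sum_{i\in S}a_i(a_i^Tu)\,\xi_i .
\]
Since $\sum_{i\in S}(a_i^Tu)^2=1$, Assumption \ref{as:second} and the triangle inequality give
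\begin{equation}\label{eq:eS}
 \E\|e_S\|^2\le\lambda\sum_{i\in S}\|a_i\|^2(a_i^Tu)^2\le\frac{2\lambda p}{m},\qquad
 \|\hat u-u\|\le2\|e_S\| .
\end{equation}
Because $\sum_{j\le m}1/j\le L$, there is a $j\le m$ such that the $j$-th largest value of $(a_i^Tu)^2$ is at least $1/(jL)$. Let $k^*$ be the power of two with $k^*\le j<2k^*$. Then
\begin{equation}\label{eq:margin}
 |a_i^Tu|\ge2t_{k^*}\quad\text{for at least $k^*$ sites }i\in S .
\end{equation}

\medskip
\emph{Step 2: the loss under $\E_0$.} Under $P_0$ and given the earlier draws, $a_i^T(y-u)$ is centered Gaussian with variance at most $t_k^2/(48L)$. Its absolute value exceeds $t_k/2$ with probability at most $2e^{-6L}$. There are at most $n^2$ draws and $n$ sites. Hence the event
\[
 \mathcal G=\{|a_i^T(y-u)|\le t_k/2\ \text{for every draw and every }i\in S\}
\]
has $P_0$-probability at least $1-n^{-3}/2$.

On $\mathcal G$, \eqref{eq:margin} shows that every round succeeds, at some $k\le k^*$. For that $k$ we have $k\le|D|$, and $|a_i^Tu|\ge t_k$ for all $i\in D$. Therefore
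\[
 \sum_{i\in D}\Big(\frac{\hat\mu_i}{\mu_i}-1\Big)^2=\sum_{i\in D}\frac{(a_i^Te_S)^2}{(a_i^Tu)^2}\le\frac{\|e_S\|^2}{t_k^2}\le8L|D|\,\|e_S\|^2 .
\]
Under $\E_0$ we may condition on $Y$ and apply \eqref{eq:eS}. The sum of $|D|/m$ over all rounds is at most $\sum_{j\le n}1/j\le L$. It follows that
\begin{equation}\label{eq:ideal}
 \E_0[n\ell(\hat\mu,\mu)]\le16\lambda pL^2+n^{-2}/2 .
\end{equation}

\medskip
\emph{Step 3: divergence between the two laws of $Y$.} For $0\le j\le\log_2n$, let phase $j$ consist of the rounds with $2^j\le m<2^{j+1}$. Fewer than $2^{j+1}$ sites are removed in phase $j$. Let $Y^{(j)}$ be the part of $Y$ drawn in rounds with $m\ge2^j$, and let $P_\xi^{(j)}$ be its law given $\xi$. The chain rule for Kullback--Leibler divergence gives
\[
 \E\,\KL\big(P_0^{(j)}\,\|\,P_\xi^{(j)}\big)
 =\E_0\sum_{\text{rounds with }m\ge2^j}\ \sum_{k\text{ tried}}\frac{\|\hat u-u\|^2}{2\sigma_k^2}.
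\]
The direction of the divergence matters here. On the right, the sets $S$ are independent of $\xi$, so \eqref{eq:eS} applies again.

We have $\sigma_k^{-2}=768pkL^2/m$. In every round, successful or not, the values of $k$ tried add up to at most $2|D|$. Also,
\[
 \sum_{\text{rounds with }m\ge2^j}\frac{|D|}{m^2}\le\sum_{l\ge j}\frac{2^{l+1}}{4^l}=2^{2-j}.
\]
Combining these facts,
\begin{equation}\label{eq:KL}
 \E\,\KL\big(P_0^{(j)}\,\|\,P_\xi^{(j)}\big)\le C\lambda p^2L^2\,2^{-j}.
\end{equation}

\medskip
\emph{Step 4: transfer.} Two probability densities $g_0,g_1$ satisfy $g_1\le2g_0+2(\sqrt{g_1}-\sqrt{g_0})^2$ and $\int(\sqrt{g_1}-\sqrt{g_0})^2\le\KL(g_0\|g_1)$. Hence, for $0\le f\le B$,
\[
 \int fg_1\le2\int fg_0+2B\,\KL(g_0\|g_1).
\]
Let $f_j$ be the contribution to $n\ell(\hat\mu,\mu)$ of the sites removed in phase $j$. It is a function of $(Y^{(j)},\xi)$, and $0\le f_j\le2^{j+1}$. Apply the last inequality for fixed $\xi$, average over $\xi$, and use \eqref{eq:KL}. This gives
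\[
 \E f_j\le2\,\E_0f_j+C\lambda p^2L^2 .
\]
There are at most $2L$ phases. Summing over them and using \eqref{eq:ideal}, we obtain $\E[n\ell(\hat\mu,\mu)]\le C\lambda p^2L^3+n^{-2}$. \hfill$\square$

\bigskip
Both lower bounds use the next lemma. It asks for one data vector that looks like a noisy version of each of two surfaces.

\begin{lemma}\label{lem:pair}
Let $(\eta,\eta')$ be an exchangeable pair taking finitely many values. Suppose that each value $\eta$ labels a surface $\mu(\eta)\in X\Theta$. Let $Z(\eta,\eta')=Z(\eta',\eta)\in\R^n$, and put $\zeta_i=Z_i/\mu_i(\eta)-1$. Suppose that $\E[\zeta\zeta^T\mid\eta]\preceq BI$ for every $\eta$, and define
\[
 \Delta=\frac1n\sum_{i=1}^nP\big\{\mu_i(\eta')\ge\tfrac32\mu_i(\eta)\big\}.
\]
Then every estimator has worst-case risk at least $\Delta\min\{1,\lambda/B\}/100$ over these surfaces and either of the following classes of errors:
\begin{enumerate}[label=(\alph*)]
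\item errors with $\E\xi=0$ and $\Var(\xi)=\Sigma$, for any given $\Sigma\succeq\lambda I$;
\item errors satisfying Assumptions \ref{as:second} and \ref{as:positive}, provided that always $Z_i>0$ and $\E[\zeta_i\mid\eta]<1$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} Let $\alpha=\min\{1,\lambda/B\}/2$. For each $\eta$, put $b=\E[\zeta\mid\eta]$ and define an error distribution as follows. With probability $\alpha$, draw $\eta'$ given $\eta$ and set $\xi=\zeta$. Otherwise set $\xi=-\alpha b/(1-\alpha)$. Then $\E\xi=0$. Since $bb^T\preceq\E[\zeta\zeta^T\mid\eta]$, the covariance matrix is
\[
 \Sigma_\eta=\alpha\,\E[\zeta\zeta^T\mid\eta]+\frac{\alpha^2}{1-\alpha}\,bb^T\preceq2\alpha BI\preceq\lambda I .
\]
In case (b), these errors are positive. In case (a), add an independent $N(0,(\Sigma-\Sigma_\eta)/(1-\alpha))$ vector in the second branch. The covariance matrix then equals $\Sigma$.

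In the first branch the data equal $Z(\eta,\eta')$. By exchangeability and the symmetry of $Z$, the risk averaged over $\eta$ is at least
\[
 \alpha\,\E\,\ell(\hat\mu(Z),\mu(\eta))=\frac\alpha2\,\E\big[\ell(\hat\mu(Z),\mu(\eta))+\ell(\hat\mu(Z),\mu(\eta'))\big].
\]
If $\mu_i(\eta')\ge\frac32\mu_i(\eta)$, no number has relative error below $1/5$ for both values. The right side is therefore at least $\alpha\Delta/50$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:lower}}

\medskip
\emph{Step 1: a reversible chain with constant drift below its top state.} Let $K=\lceil\log_2m\rceil$ and $\delta=1/12$. Define a probability vector by
\[
 \rho_k=2^{-k-2}+\frac1{4K}\quad(0\le k<K),\qquad \rho_K=\frac14+2^{-K-1}.
\]
Then $\rho_k\ge2^{-k-2}+1/(4K)$ for all $k\le K$. Put
\[
 \pi_k=\delta\,2^{-k}(\rho_0+\dots+\rho_k)\quad(0\le k<K),\qquad \pi_{-1}=\pi_K=0 .
\]
Define an exchangeable pair $(a,a')$ with values in $\{1,2,4,\dots,2^K\}$ by
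\begin{gather*}
 P(a=2^k,a'=2^{k+1})=P(a=2^{k+1},a'=2^k)=\pi_k,\\
 P(a=a'=2^k)=\rho_k-\pi_k-\pi_{k-1}.
\end{gather*}
This is a valid distribution, because $\pi_k+\pi_{k-1}\le3\delta2^{-k}=2^{-k-2}$. Direct calculation gives
\begin{align*}
 \E[a'-a\mid a=2^k]&=\frac{2^k\pi_k-2^{k-1}\pi_{k-1}}{\rho_k}=\delta-\frac{\delta}{\rho_K}1\{k=K\},\\
 \E[(a'-a)^2\mid a=2^k]&=\frac{4^k\pi_k+4^{k-1}\pi_{k-1}}{\rho_k}\le4K\delta(2^k+2^{k-1})=\frac{K2^k}{2}.
\end{align*}
Since $\rho_K\ge1/4$ and $2^K\ge m$, the variable $U=(a'-a-\delta)/\sqrt a$ satisfies
\begin{equation}\label{eq:U}
 \Var(U\mid a)\le K/2,\qquad |\E[U\mid a]|\le\frac1{3\sqrt m}.
\end{equation}

\medskip
\emph{Step 2: the common data.} Let $(a_u,a_u')$ and $(b_v,b_v')$, $1\le u,v\le m$, be independent copies of $(a,a')$. Let $U_u$ and $V_v$ be the corresponding copies of $U$. Take $\eta$ to be the collection of unprimed variables and $\eta'$ that of primed variables. The surface $\mu(\eta)$ equals $a_u+b_v\in[2,4m]$ on cell $(u,v)$. At every site of that cell, let $Z$ equal
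\begin{align*}
 Z_{uv}&=a_u+b_v-\frac{(a_u'-a_u-\delta)(b_v'-b_v-\delta)}{2\delta}\\
 &=\frac{a_u+a_u'+b_v+b_v'-\delta}{2}-\frac{(a_u'-a_u)(b_v'-b_v)}{2\delta}.
\end{align*}
The second expression shows that $Z$ is symmetric in $(\eta,\eta')$. The first shows that
\[
 \zeta_{uv}=-\frac{6\sqrt{a_ub_v}}{a_u+b_v}\,U_uV_v .
\]
The coefficient of $U_uV_v$ is a function of $\eta$ and has absolute value at most $3$.

\medskip
\emph{Step 3: second moments.} Given $\eta$, the variables $U_u$ and $V_v$ are independent. By \eqref{eq:U}, each of the vectors $(U_u)$ and $(V_v)$ has conditional second moment matrix at most $(K/2+1/9)I\preceq KI$. The second moment matrix of $(U_uV_v)$ is the Kronecker product of these two matrices. Hence that of $(\zeta_{uv})$ is at most $9K^2I$. Repeating each coordinate at most $h$ times multiplies this bound by at most $h$. So we may take $B=9hK^2$ in Lemma \ref{lem:pair}.

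\medskip
\emph{Step 4: separation.} On the event $\{a_u=1,\ a_u'=2,\ b_v=b_v'=1\}$, the two surfaces equal $2$ and $3$ on cell $(u,v)$. This event has probability $\pi_0(\rho_0-\pi_0)=11\rho_0^2/144$, and $\rho_0\ge1/4$. Hence $\Delta\ge c$, and Lemma \ref{lem:pair}(a) completes the proof. \hfill$\square$

\bigskip
\noindent{\bf Proof of Corollary \ref{cor:rate}}

\medskip
The loss is at most $1$, and the estimator $\hat\mu=z$ has risk at most $\lambda$. Since $n^{-3}\le\lambda p^2/n$, Theorem \ref{thm:upper} gives the remaining upper bound. For the lower bound, apply Theorem \ref{thm:lower} with $m=\lfloor p/2\rfloor$, $h=\lceil n/m^2\rceil$ and $\Sigma=\lambda I$. Here $1/h\ge c\min\{1,p^2/n\}$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:positive}}

\medskip
The errors will be likelihood ratios, up to a vanishing perturbation. This is what makes them positive.

\medskip
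\emph{Step 1: switching probabilities.} By Bertrand's postulate there is a prime $m$ with $p/(6\log p)\le m\le p/(3\log p)$. For large $p_0$ we have $m>1000$. Put $r_0=1/m$ and, for $k\ge1$,
\[
 R_k=1-\prod_{l<k}(1-r_l/2)^2,\qquad r_k=\tfrac43R_k .
\]
Then $1/(2m)\le R_1\le1/m$, and
\[
 R_{k+1}=\tfrac73R_k-\tfrac{16}{9}R_k^2+\tfrac49R_k^3 .
\]
Stop at the first $K$ with $R_K\ge10^{-3}$. For $1\le k<K$ we have $2.33R_k\le R_{k+1}\le\frac73R_k$. Hence $R_K\le7/3000$ and $2.33^{K+1}\le m$. Since $\log(9/4)/\log(2.33)<0.959$, it follows that
\begin{equation}\label{eq:K}
 K+1\le1.2\log m,\qquad (4/9)^{K+1}\ge m^{-0.959}.
\end{equation}

\medskip
\emph{Step 2: design and surfaces.} Choose a subset $J$ of the field $\mathbb F_m$ with $2K+2$ elements. Divide it into pairs, called levels $0,\dots,K$, and let $k(j)$ be the level of $j$. The cells are the $m^3$ polynomials $f$ of degree at most two over $\mathbb F_m$. Assign the $n$ sites to cells, with at most $h=\lceil n/m^3\rceil\le2n/m^3$ sites in each.

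For $j\in J$ and $t\in\mathbb F_m$, take independent pairs of bits $(\eta_{jt},\eta_{jt}')$ with
\begin{gather*}
 P(\eta_{jt}=1)=\tfrac13,\\
 P(\eta_{jt}'=0\mid\eta_{jt}=1)=r_{k(j)},\qquad P(\eta_{jt}'=1\mid\eta_{jt}=0)=\tfrac12r_{k(j)}.
\end{gather*}
Each pair is exchangeable. Cell $f$ reads the bits $\beta_j=\eta_{j,f(j)}$ and $\beta_j'=\eta_{j,f(j)}'$, $j\in J$. For a large number $M$, the value of the surface on this cell is
\[
 \mu(\beta)=M^{-K-1}+\sum_{j\in J}M^{-k(j)}\beta_j .
\]
These surfaces lie in the span of the $|J|m$ indicators $1\{f(j)=t\}$. By \eqref{eq:K}, $|J|m\le p$. We take these indicators, padded with zero columns, as $X$.

\medskip
\emph{Step 3: a second transition kernel.} Fix a cell. Let $\rho$ be the law of $\beta$, and let $P(\beta,\beta')>0$ be the transition kernel from $\beta$ to $\beta'$. Let $\kappa(\beta)$ be the first level containing a one, and let $N(\beta)\in\{1,2\}$ be the number of ones at that level. For $\beta=0$, put $\kappa=K+1$ and $N=1$. Then $\mu(\beta)/\{N(\beta)M^{-\kappa(\beta)}\}\to1$ as $M\to\infty$.

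Define a kernel $Q(\beta,\cdot)$ according to the value $k=\kappa(\beta)$.
\begin{itemize}
\item If $k=0$, let $Q(\beta,\beta')=P(\beta,\beta')\,1\{\text{level $0$ is unchanged}\}$. This has total mass less than one.
\item If $k=K+1$, let $Q(\beta,\cdot)=P(\beta,\cdot)$.
\item If $1\le k\le K$, move all levels other than $k$ according to $P$. With probability $R_k$, a one appears at a level before $k$. In that case set level $k$ to $00$. Otherwise, move level $k$ to each of the other two states in $\{10,01,11\}$ with conditional probability $R_k/\{3(1-R_k)\}$, and leave it unchanged with the remaining probability.
\end{itemize}
Put $W=Q/P$. We need three properties.
\begin{enumerate}[label=(\Alph*)]
\item $W(\beta,\beta')=0$ if $\kappa(\beta')>\kappa(\beta)$. This is immediate.
\item If $1\le\kappa(\beta)\le K$, each single bit of $\beta'$ has the same law under $Q$ as under $P$. Only level $k=\kappa(\beta)$ needs checking. There a one becomes zero with probability $R_k+R_k/3=r_k$, and a zero becomes one with probability $2R_k/3=r_k/2$.
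\item $N(\beta)W(\beta,\beta')=N(\beta')W(\beta',\beta)$ if $\kappa(\beta)=\kappa(\beta')=k$. This is clear for $k=0$ and $k=K+1$. Otherwise, since $\rho(\beta)P(\beta,\beta')$ is symmetric, it suffices to show that $N(\beta)\rho(\beta)Q(\beta,\beta')$ is symmetric. Levels before $k$ are zero in both vectors, and levels after $k$ contribute a symmetric factor. At level $k$, each of the states $10$, $01$, $11$ has $N$ times its probability equal to $2/9$, and the moves among them are symmetric.
\end{enumerate}
For $\kappa(\beta')\le\kappa(\beta)$, define
\[
 Z(\beta,\beta')=Z(\beta',\beta)=N(\beta)M^{-\kappa(\beta)}W(\beta,\beta')+M^{-K-2}.
\]
By (C) this is well defined, and it is positive and symmetric. We use it at every site of the cell. By (A), for every $(\beta,\beta')$,
\begin{equation}\label{eq:limit}
 Z(\beta,\beta')/\mu(\beta)\to W(\beta,\beta')\qquad(M\to\infty).
\end{equation}

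\medskip
\emph{Step 4: second moments.} Condition on $\eta$, and standardize the independent bits $\eta_{jt}'$ to have mean zero and variance one. For $I\subset J$, let $\chi_{f,I}$ be the product of the standardized bits with indices $(j,f(j))$, $j\in I$. Expand the value of $W$ on cell $f$ as
\[
 W_f-1=\sum_{I\subset J}w_{f,I}\,\chi_{f,I}.
\]
The products $\chi_{f,I}$ and $\chi_{g,I'}$ coincide if $I=I'$ and $f=g$ on $I$. Otherwise they are orthogonal. Each product is thus shared by $m^{\max(3-|I|,0)}$ cells. By the Cauchy--Schwarz inequality, for any numbers $c_f$,
\[
 \E\Big[\Big(\sum_fc_f(W_f-1)\Big)^2\,\Big|\,\eta\Big]\le\sum_fc_f^2B_f,\qquad
 B_f=\sum_{I\subset J}m^{\max(3-|I|,0)}w_{f,I}^2 .
\]
We bound $B_f$ according to the value $k=\kappa(\beta)$ on cell $f$. If $k=K+1$, then $B_f=0$.

If $k=0$, then $1-W_f$ is the indicator of an event of probability at most $2/m$. Hence $B_f\le m^3(2/m)^2+m^2(2/m)=6m$.

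If $1\le k\le K$, then $w_{f,\emptyset}=0$, and $w_{f,I}=\E_Q\chi_{f,I}$ for nonempty $I$. By (B), $w_{f,I}=0$ when $|I|=1$. By (B) and the Cauchy--Schwarz inequality, $|w_{f,I}|\le1$ when $|I|=2$. Next, $W_f$ is at most the reciprocal of the $P$-probability of the move made by level $k$. So $W_f\le2$ if level $k$ is unchanged, and $W_f\le4/r_k^2$ if it changes. A change has $Q$-probability $5r_k/4$, and $r_k\ge2/(3m)$. Therefore
\[
 \sum_Iw_{f,I}^2\le\E_PW_f^2=\E_QW_f\le2+5/r_k\le8m,
\]
and $B_f\le m|J|^2+8m$.

In all cases $B_f\le2m|J|^2$, and $\E[W_f-1\mid\eta]\le0$. There are finitely many values of $(\eta,\eta')$. By \eqref{eq:limit}, we can therefore fix $M\ge2$ so large that Lemma \ref{lem:pair}(b) applies with
\[
 B=3hm|J|^2\le Cn(\log m)^2/m^2 .
\]

\medskip
\emph{Step 5: separation.} If $\beta=0$ and $\beta'\ne0$, then $\mu(\beta')\ge M\mu(\beta)$. By \eqref{eq:K},
\[
 \Delta\ge(4/9)^{K+1}R_K\ge10^{-3}m^{-0.959}.
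\]
Since $\lambda m^2/n\le1$, Lemma \ref{lem:pair}(b) gives
\[
 \mathcal R_+(n,p,\lambda)\ge c\,\frac{\lambda m^{1.041}}{n(\log m)^2}\ge c\,\frac{\lambda p^{1.04}}{n},
\]
where the last step uses $m\ge p/(6\log p)$. \hfill$\square$

\bigskip
The next lemma keeps logarithms out of Theorem \ref{thm:oracle}(i). Its proof uses the subsampling bound for leverages of \citet{cohen2015} in a Poisson form. \citet{clarkson2019} give a related description of the large coordinates of vectors in a subspace.

\begin{lemma}\label{lem:large}
Let $V$ be a subspace of $\R^n$ of dimension at most $d$, where $d\ge1$, and let $k>0$. Let $\mathcal A\subset V$ be a finite set whose elements satisfy $\sum_i\min(w_i^2,1)\le k$. Then there is a set $S$ of at most $7k$ coordinates such that $\sum_{i\notin S}w_i^2\le20k$ for at least $e^{-4d}|\mathcal A|/4$ elements $w$ of $\mathcal A$.
\end{lemma}

\noindent\emph{Proof.} Write the elements of $\mathcal A$ as $w_i=c_i^T\gamma$, with fixed $c_i\in\R^d$ and $\gamma=\gamma(w)\in\R^d$. Choose $\epsilon>0$ so that $\epsilon\|\gamma(w)\|^2\le d$ for all $w\in\mathcal A$. Let $N_1,\dots,N_n$ be independent Poisson variables with mean $q=d/k$, and put
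\[
 A=\epsilon I+\sum_iN_ic_ic_i^T,\qquad h_i=c_i^TA^{-1}c_i .
\]
Given the $N_i$, draw $g\sim N(0,A^{-1})$. Call the joint law $P$, and define the random set
\[
 S=\{i:h_i>1\text{ or }|c_i^Tg|>2\}.
\]
Let $\mathcal G_w$ be the event that $|S|\le7k$ and $\sum_{i\notin S}w_i^2\le20k$. By averaging, it suffices to prove that $P(\mathcal G_w)\ge e^{-4d}/4$ for each $w\in\mathcal A$.

Fix $w$ and let $J=\{i:|w_i|>1\}$, so that $|J|+\sum_{i\notin J}w_i^2\le k$. Define a second law $Q$ by setting $N_i=0$ for $i\in J$ and taking $g=\gamma+g_0$, where $g_0\sim N(0,A^{-1})$. Then
\[
 \KL(Q\|P)=q|J|+\tfrac12\E_Q[\gamma^TA\gamma]\le2d .
\]
A Poisson variable satisfies $\E[N_iF(N_i)]=q\,\E F(N_i+1)$. With the Sherman--Morrison formula, this gives $\E_Q[N_ih_i]=q\,\E_Q[h_i/(1+h_i)]$ for $i\notin J$. Since $\sum_iN_ih_i\le d$, we obtain $\E_Q\sum_{i\notin J}\min(h_i,1)\le2k$. Thus the variable
\[
 \Gamma=|\{i:h_i>1\}|+\sum_{i:\,h_i\le1}(c_i^Tg_0)^2
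\]
has $\E_Q\Gamma=\E_Q\sum_i\min(h_i,1)\le3k$. By Markov's inequality, $Q(\Gamma\le6k)\ge1/2$.

Suppose that $\Gamma\le6k$. Each $i\in S\setminus J$ contributes at least one to $\Gamma$, so $|S|\le7k$. For $i\notin S$ we have $h_i\le1$ and $w_i^2\le8+2(c_i^Tg_0)^2$. Hence
\[
 \sum_{i\notin S}w_i^2\le8|J|+2\Gamma+\sum_{i\notin J}w_i^2\le20k .
\]
So $Q(\mathcal G_w)\ge1/2$. The data processing inequality gives $2d\ge Q(\mathcal G_w)\log\{1/P(\mathcal G_w)\}-\log2$, and the claim follows. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:oracle}}

\medskip
Let $\phi(w)=w/(2+w)$ for $w>-1$ and $\phi(w)=-1$ otherwise. Let $\psi=\phi(1-\phi)/2$. We apply both functions to vectors coordinatewise. The function $\phi$ is nondecreasing and $2$-Lipschitz, and $\frac13\min(|w|,1)\le|\phi(w)|\le1$. Moreover, $|\psi|\le|\phi|$ and $|\psi(w)-\psi(w')|\le\frac32|\phi(w)-\phi(w')|$. For $w_i=x_i^T(\theta'-\theta_0)/\mu_i$,
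\[
 T(\theta_0,\theta')=\xi^T\psi(w),\qquad H(\theta_0,\theta')=\|\phi(w)\|^2 .
\]
The identity $T(\theta,\theta')+T(\theta',\theta)=H(\theta,\theta')$ and \eqref{eq:Q} give $Q_n(\hat\theta)+Q_n(\theta_0)\ge H(\theta_0,\hat\theta)/2$. Therefore
\begin{equation}\label{eq:basic}
 n\,\ell(X\hat\theta,\mu)\le9H(\theta_0,\hat\theta)\le36\,Q_n(\theta_0)+18\lambda .
\end{equation}
It remains to bound $Q_n(\theta_0)$. For a subspace $V\subset\R^n$ of dimension at most $d$, put
\[
 M(V)=\sup_{w\in V}\big\{\xi^T\psi(w)-\tfrac14\|\phi(w)\|^2\big\}.
\]

\medskip
\noindent Proof of (i). We first show that, for all $r>0$ and $0<\epsilon<1$, the set
\[
 F_r=\{\phi(w):w\in V,\ \|\phi(w)\|\le r\}
\]
is covered by $(C/\epsilon)^{Cd}$ balls of radius $\epsilon r$. Let $\mathcal A\subset V$ be a finite set whose images lie in $F_r$ and are more than $\epsilon r$ apart. Apply Lemma \ref{lem:large} with $k=9r^2$, and keep the elements that it selects.

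Outside $S$, these elements lie in a ball of radius $\sqrt{180}\,r$ in a space of dimension at most $d$. Since $\phi$ is Lipschitz, they can be divided into $(C/\epsilon)^d$ groups in each of which the restrictions of $\phi(w)$ to the complement of $S$ have diameter at most $\epsilon r/2$. On $S$, apply Lemma \ref{lem:standard}(a) with the uniform measure. Since $|S|\le63r^2$, it gives $(C/\epsilon)^{Cd}$ groups with the same property for the restrictions to $S$. Two distinct elements cannot share both groups. Hence $|\mathcal A|\le4e^{4d}(C/\epsilon)^{Cd}$, which proves the covering bound.

The same covering bound, with another $C$, holds for the corresponding vectors $\psi(w)$. Fix $t\ge0$. For each $j\ge0$, apply Lemma \ref{lem:standard}(b) with $r=r_j=2^j\sqrt{\lambda(d+t)}$ and with $t+j+1$ in place of $t$. With probability at least $1-e^{-t}$, simultaneously for all $j$,
\[
 \xi^T\psi(w)\le C\,2^j\sqrt{j+1}\,\lambda(d+t)\qquad\text{whenever }w\in V\text{ and }\|\phi(w)\|\le r_j .
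\]
For a given $w$, take the smallest such $j$. If $j\ge1$, then $\|\phi(w)\|^2>4^{j-1}\lambda(d+t)$. As $C2^j\sqrt{j+1}-4^{j-2}$ is bounded above in $j$, there is an absolute constant $C_1$ with
\begin{equation}\label{eq:offset}
 P\{M(V)>C_1\lambda(d+t)\}\le e^{-t},\qquad t\ge0 .
\end{equation}
When $\tau=0$, we have $Q_n(\theta_0)\le M(V)$ for $V=\{(x_i^T\gamma/\mu_i)_{i\le n}:\gamma\in\R^p\}$. Integrating \eqref{eq:offset} with $d=p$ and using \eqref{eq:basic} proves (i).

\medskip
\noindent Proof of (ii). Let $s=\|\theta_0\|_0$, which is at least one. If $\theta'$ has support $J$, then $w$ lies in a subspace $V_J$ of dimension at most $|J|+s$. Apply \eqref{eq:offset} to $V_J$ with $t+1+|J|\log p$ in place of $t$. The exceptional probabilities add up to at most $e^{-t-1}(1+1/p)^p\le e^{-t}$. Outside the exceptional events, for $\tau\ge C_1\lambda\log(ep)$,
\[
 Q_n(\theta_0)\le\max_J\{M(V_J)-\tau|J|\}+\tau s\le C_1\lambda(s+t+1)+\tau s .
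\]
Integrating over $t$ and using \eqref{eq:basic} proves (ii).

\medskip
\noindent Proof of (iii). We may assume that $\lambda p\le n$. Let $V$ be as at the end of the proof of (i), and let $\epsilon_1,\dots,\epsilon_n$ be independent random signs. By symmetrization,
\[
 \E\,Q_n(\theta_0)\le\E\sup_{w\in V}\xi^T\psi(w)\le2\,\E\sup_{w\in V}\Big|\sum_i\epsilon_i\xi_i\psi(w_i)\Big| .
\]
Condition on $\xi\ne0$, and apply Lemma \ref{lem:standard}(a) with the measure proportional to $\xi_i^2$. It shows that the vectors $(\xi_i\psi(w_i))_{i\le n}$ satisfy the covering condition of Lemma \ref{lem:standard}(b) with $r=\|\xi\|$ and $d=p$. The vector of signs satisfies Assumption \ref{as:subg} with constant one. Hence $\E\,Q_n(\theta_0)\le C\sqrt p\,\E\|\xi\|\le C\sqrt{\lambda pn}$, and \eqref{eq:basic} proves (iii). \hfill$\square$

\end{document}
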